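# Tuning Absorbing Markov Chains on Pure Noise: A Quadratic Speedup for Cyclic-Scan Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A local search method can be fitted to a problem instance by optimizing one acceptance probability for each pair of energies. We ask how much this gains when the energies carry no information about the solution. We consider $n$ binary variables, a single solution, and independent energies that are uniform on $m$ levels, where $m$ is a power of two and $n^4\le m\le 2^{n/2}$. When flips are proposed in cyclic order, we prove that with high probability the optimal expected absorption time is $2^{n/2}/m$, up to factors polynomial in $n$. Polynomially many parameters therefore extract a quadratic speedup from noise, without restarts or any memory of past moves. In contrast, every reversible table needs $\Omega(2^n/m^2)$ steps, and a table chosen independently of the instance needs $\Omega(2^n)$ steps on average. The lower bounds also hold when flips are proposed in random order.

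## Introduction

The performance of stochastic local search depends strongly on its rule for accepting moves, and it is common to choose this rule by numerical optimization. Ermon et al. (2014) gave this practice an exact formulation. They view the algorithm as an absorbing Markov chain, tie together transitions that have the same features, and minimize the expected absorption time. The ties are meant to keep the optimizer from simply writing down shortest paths to a solution.

Their main example is a table with one acceptance probability for each pair of energies. On small random $k$-SAT formulas, tables fitted to single instances improved on the best fixed-temperature Simulated Annealing (SA) by 18% to 81%. A table fitted to the whole ensemble gained almost nothing. The contrast raises a question: *How much can be gained by fitting a table to an instance that has no structure to learn?*

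One might expect $m^2$ parameters to memorize about $m^2$ transitions, and so to save only a polynomial factor when $m$ is polynomial. We show that the saving can be exponential. Our null model is a discrete version of the random energy model (Derrida 1981). We make one change to the chain of Ermon et al., proposing the variables in cyclic order, as many implementations of SA do. With about $n^4$ energy levels, the best table then takes $2^{n/2}$ steps up to polynomial factors. Reversible tables, including SA at every fixed positive temperature, save at most a polynomial factor over $2^n$.

Earlier theory addresses neighboring questions. No-free-lunch theorems concern algorithms chosen before the instance (Wolpert and Macready 1997). Learning-theoretic analyses bound the number of instances needed to avoid overfitting (Gupta and Roughgarden 2017). Near-optimal fitness-dependent parameters are known for structured problems such as OneMax (Doerr, Doerr, and Yang 2020). We know of no earlier determination of the gain from tuning an acceptance table on noise.

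The closest results come from other areas. For discrete logarithms in a generic group of prime order $N$, advice of $S$ bits permits a running time of about $\sqrt{N/S}$ (Bernstein and Lange 2013), and this is optimal (Corrigan-Gibbs and Kogan 2018). The algorithm uses merging pseudorandom walks (Pollard 1978) and distinguished points (van Oorschot and Wiener 1999). We borrow both ideas. Chapuy and Perarnau (2023) obtain a similar square root for synchronizing a random automaton, by repeating a short word chosen for that automaton.

The discrete logarithm algorithms can make long jumps, identify a point uniquely, and look it up in a stored list. Our chain flips one bit at a time and sees only two energies. Our main contribution is to show that an acceptance table alone can produce the merging, the rare stopping points, the lookup and the restarts.

## Acceptance Tables and Absorption Times

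Let $\mathcal X=\{0,1\}^n$, with addition modulo 2, and let $N=2^n$. We write $e_t$ for the unit vector whose index is congruent to $t$ modulo $n$. An energy function is a map $E:\mathcal X\to\{0,\dots,m\}$, and its zeros are the solutions.

**Definition 1.** *A **table** $\theta$ assigns a probability $\theta_{a,b}$ to each $1\le a\le m$ and $0\le b\le m$. At step $t\geq 1$, the **cyclic-scan chain** proposes $Y_t=X_{t-1}+e_t$. It sets $X_t=Y_t$ with probability $\theta_{E(X_{t-1}),E(Y_t)}$, and $X_t=X_{t-1}$ otherwise. The **random-scan chain** proposes a uniformly random neighbor instead. Solutions are absorbing.*

The random-scan chain is the one used by Ermon et al. The cyclic-scan chain is a time-homogeneous Markov chain on pairs consisting of a point and a scan position, so optimizing it is also a case of their design problem.

Let $T(\theta)$ be the expected absorption time from a uniform $X_0$. We call $\theta$ *reversible* if there are positive weights with $w_a\theta_{a,b}=w_b\theta_{b,a}$ for all $a,b\ge1$.

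**Definition 2.** *Fix $z\in\mathcal X$, and let $\xi(x)$, $x\in\mathcal X$, be independent and uniform on $\{1,\dots,m\}$. The **noise landscape** has $E(z)=0$ and $E(x)=\xi(x)$ for $x\ne z$.*

Throughout, $n$ is large, and "with high probability" (w.h.p.) refers to the landscape as $n\to\infty$. Implied constants are absolute.

It is convenient to run the chain on $\xi$ in place of $E$. We call this the *free chain*, and say that it *reads* the points $X_0,Y_1,Y_2,\dots$. The two chains agree until $z$ is first read. Absorption cannot occur before that time, and occurs exactly then if $\theta_{a,0}=1$ for all $a$.

**Lemma 1.** *Fix a table and condition on the values of $\xi$ on a set $A$. Under either scan, the free chain from a uniform start reads a point of $A$ within $t$ steps with probability at most $(t+1)|A|/N$.*

*Proof.* Resample $\xi$ on $A$. This does not change the time at which $A$ is first read. The resampled landscape is i.i.d., so its law is invariant under translation. Each point read is therefore uniform, and a union bound applies. □

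We will use the lemma with $A$ containing all points read by earlier runs. This is valid because, given those runs, the unread values remain independent and uniform.

## Limits of Tuning

We first consider tables that are chosen in advance or are reversible.

**Proposition 1.** *On the noise landscape, under either scan:*

1. *every table chosen independently of $\xi$ has $\mathrm E[T(\theta)]\ge (N-1)/2$;*
2. *if $m\le\sqrt N$, then w.h.p. every reversible table has $T(\theta)\ge N/(8m^2)$.*

*Proof.* By Lemma 1 with $A=\{z\}$, absorption by time $t$ has probability at most $(t+1)/N$. Summing the complementary probabilities gives the first claim.

For the second, a Chernoff bound shows that w.h.p. each positive level has at least $N/(2m)$ points. Scale the weights so that the largest is 1. Consider the part of the initial distribution that lies on a level of weight 1. It has mass at least $1/(2m)$ and is bounded pointwise by $w_{E(x)}/N$.

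On the non-solutions, each step is substochastic and in detailed balance with $w$, so this pointwise bound persists. At most $1/N$ of this mass is therefore absorbed per step. Hence
$$T(\theta)\ge\sum_{t\ge0}\max\Big\{0,\frac1{2m}-\frac tN\Big\}\ge\frac N{8m^2}. \qquad\square$$

For arbitrary tables we use a moment argument that is standard in lower bounds for algorithms with advice (see, e.g., Chung et al. 2020).

**Theorem 1.** *On the noise landscape, under either scan, with probability at least $1-2^{-nm^2}$ every table satisfies*
$$T(\theta)\ge \frac{\sqrt N}{16\,m\sqrt n}.$$

*Proof.* Let $k=2nm^2$ and $t+1=\lfloor\sqrt{N/(8k)}\rfloor$. If $t<1$, the claim follows from $T(\theta)\ge1/2$. Otherwise, let $p_\theta$ be the probability, given $\xi$, that the free chain reads $z$ within $t$ steps.

For fixed $\theta$, $\mathrm E[p_\theta^k]$ is the probability that $k$ independent runs on the same landscape all read $z$. Expose these runs in turn. Apply Lemma 1 to the set consisting of $z$ and all points read so far, which has size at most $k(t+1)$. This gives
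$$\mathrm E[p_\theta^k]\le\big(k(t+1)^2/N\big)^k\le8^{-k},$$
so $\Pr[p_\theta\ge1/4]\le2^{-k}$.

Rounding the $m^2$ entries used by the free chain to multiples of $1/(4t)$ changes $p_\theta$ by at most $1/4$, by coupling. There are at most $(4t+1)^{m^2}\le2^{nm^2}$ rounded tables. With the stated probability, then, $p_\theta\le1/2$ for all real tables. This implies $T(\theta)\ge(t+1)/2$, which gives the claim. □

## Designing a Fast Table

Under cyclic scan, Theorem 1 is tight up to a polynomial in $n$.

**Theorem 2.** *Let $m$ be a power of two with $n^4\le m\le\sqrt N$. W.h.p. the noise landscape admits a table whose cyclic-scan chain has expected absorption time at most $n^{O(1)}\sqrt N/m$, from every point and scan position.*

The chain will work in three modes. It first randomizes its position. It then follows a long deterministic walk until a rare sequence of energies occurs. These walks merge, so a few end points receive a substantial share of all starts. From those end points, the chain follows routes to $z$ that are stored in the table.

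**Types and runs:** Let $\alpha$ be the power of two with $1/(64n)<\alpha\le1/(32n)$, and let $\beta=8\alpha/3$. Let $r\ge3$ be the largest integer with $\lfloor\beta^{-r}/4\rfloor\le\sqrt N/(nm)$, taking $r=3$ if there is none. Put $L=\lfloor\beta^{-r}/4\rfloor$ and $\delta=L^2/N$. Since $1/\beta=\Theta(n)$,
$$r\le n,\qquad \Omega(n^3)\le L\le O(n^3\sqrt N/m),\qquad \Omega(n^{-4}m^{-2})\le\delta\le n^{-10}. \tag{1}$$

Partition the levels $1,\dots,m$ into *types* as follows.

| Type | Fraction of the levels |
|---|---|
| $W$ | $9/16$ |
| $C_0$ | $3/8-\alpha$ |
| $C_1,\dots,C_r$ | $\alpha$ each |
| $R$ | the remainder, at least $1/32$ |

The type of a point $x$ is the type of $\xi(x)$. We use the same symbols for the corresponding sets of points.

Define an auxiliary 0/1 table $\theta^0$. From $C_j$ with $j<r$, it accepts exactly the types $C_0$ and $C_{j+1}$. From $C_r$, $W$ and $R$, it behaves as it does from $C_0$. Every row accepts exactly $3/8$ of the levels. An accepted move to a previously unread point advances the index with probability $\beta$, and otherwise resets it to 0.

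A *run* consists of $3L$ steps of the free cyclic-scan chain with table $\theta^0$. Let $D$ be the absolute constant of Lemma 4 below. A run is *valid* if

- $X_0\in W$ and $Y_1\in C_0$;
- it first occupies $C_r$ at a time $u\le3L-D$; and
- the proposals $Y_{u+1},\dots,Y_{u+D}$ all lie in $R$.

The *end* of a valid run is $X_u$. Those $D$ proposals are rejected, so every end has at least $D$ neighbors in $R$. Let $\nu(y)$ be the fraction of starting points whose run is valid and has end $y$, and let $S_j=\sum_y\nu(y)^j$.

### Merging of Runs

**Lemma 2.** $\mathrm E[S_2]=\Omega(\delta/n^4)$.

*Proof.* $\mathrm E[S_2]$ is the probability that two runs $X,X'$ from independent uniform starts are valid and have the same end. For $4\le s,t\le L$ with $s\equiv t\pmod n$, let $M_{s,t}$ be the event that the following hold.

(i) $X_s+X'_t=e_{s+1}$.

(ii) Both runs start in $W$, make their first proposal in $C_0$, and do not occupy $C_r$ up to times $s$ and $t$, respectively. Moreover, $X_s\in C_2$ and $X'_t\in C_0$.

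(iii) The first run reaches $C_r$ within $L$ steps after time $s+1$, and its $D$ proposals after first doing so lie in $R$.

(iv) All entries of the following three lists are distinct:
$$(X_0,Y_1,\dots,Y_s),\qquad (X'_0,Y'_1,\dots,Y'_t),\qquad (Y_{s+2},\dots,Y_{s+1+L+D}).$$

Under (i) and (ii), each run next proposes the position of the other. The first accepts and the second rejects. Thus $X_{s+1}=X'_{t+1}$, at the same scan position, and the runs coincide from then on. By (iii), they are valid and share their end.

The events $M_{s,t}$ are disjoint. Suppose that $M_{s,t}$ and $M_{s',t'}$ both hold for different pairs. If $s\le s'$ and $t\le t'$, then one of the equalities $Y_{s+1}=X'_t$ and $Y'_{t+1}=X_s$ contradicts (iv) for $(s',t')$. If $s<s'$ and $t>t'$, then $Y_{s'+1}=X'_{t'}$ contradicts (iv) for $(s,t)$. The other cases follow by exchanging the pairs.

To compute $\Pr[M_{s,t}]$, draw an independent type for each entry of the three lists, and call this law $\Pr^*$. Apply $\theta^0$ along each list, starting the third from type $C_0$. The resulting acceptance bits are independent, each equal to 1 with probability $3/8$. Together with (i) and $X_{s+1}=X'_t$, they determine the position of every entry relative to $X_0$.

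When these positions are distinct, the landscape carries the drawn types with exactly their $\Pr^*$-probability. The required value of $X'_0$ has probability $1/N$. Therefore
$$\Pr[M_{s,t}]=\tfrac1N\,{\Pr}^*[\text{(ii), (iii), (iv)}]. \tag{2}$$

Reaching $C_r$ from $C_0$ requires $r$ consecutive accepted moves that all advance. Within $L$ steps this has probability at most $L\beta^r\le1/4$. Ending the first list with types $C_0,C_1,C_2$, and the second with $C_0$, shows that (ii) has probability $\Omega(n^{-2})$.

With probability at least $1/2$, the first $L$ steps of the third list include at least $L/4$ accepted moves. Split these into blocks of $r$. Some block consists entirely of advances with probability $\Omega(L\beta^r/r)=\Omega(1/n)$. The $D$ proposals after reaching $C_r$ lie in $R$ with probability at least $32^{-D}$. As the lists are independent, (ii) and (iii) hold together with probability $\Omega(n^{-3})$.

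It remains to bound the $\Pr^*$-probability that two entries coincide. First take two entries along one run, where the third list continues both runs. Writing $b_w$ for the acceptance bits, we have for $u<v$
$$Y_u+Y_v=e_u+e_v+\sum_{w=u}^{v-1}b_we_w,\qquad X_0+Y_v=e_v+\sum_{w=1}^{v-1}b_we_w.$$
If the sum has fewer than $n$ terms, the entries differ in direction $e_v$. Otherwise every coordinate receives a random bit, except possibly that of the merging step.

Next take an entry of the first list and one of the second. Express them in the same way relative to $X_s$ and $X'_t$. If both sums have fewer than $n$ terms, the entries differ in direction $e_{s+1}$, by (i). Otherwise every coordinate receives a random bit.

A sum of $j$ of the random bits takes either value with probability at most $(1+4^{-j})/2$. Hence any two entries coincide with probability at most $(5/8)^{n-1}$. For all but $O(Ln^2)$ pairs, every coordinate receives at least $n$ random bits, and the probability is at most $2/N$. So (iv) fails with probability
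$$O\big(\delta+Ln^2(5/8)^n\big)=O(n^{-10}),$$
using $L\le2^{n/2}$ and $5\sqrt2<8$.

By (2), $\Pr[M_{s,t}]=\Omega(n^{-3}/N)$. Summing over the $\Omega(L^2/n)$ pairs $(s,t)$ proves the lemma. □

**Lemma 3.** *W.h.p. there is a set $G$ of at most $K=\lfloor m^2/n^4\rfloor$ ends, determined by the types alone, with $\nu(G)=\Omega(n^{-12})$.*

*Proof.* Take $j\le4$ runs from independent uniform starts, and join two runs if they read a common point. If this graph is connected, there is an ordering in which each run after the first reads a point read earlier. Lemma 1 and a union bound over orderings show that this has probability $O(\delta^{j-1})$. In particular, $\mathrm E[S_3]=O(\delta^2)$.

Now $\mathrm E[S_2^2]$ is the probability that runs 1 and 2 share an end and that runs 3 and 4 share an end. The case in which the two pairs read a common point contributes $O(\delta^3)$. Given the first pair, the probability that the second pair shares an end while avoiding all points already read is at most $\mathrm E[S_2]$, as we see by resampling those points. Thus $\mathrm{Var}(S_2)=O(\delta^3)$.

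By Lemma 2 and (1), $\mathrm{Var}(S_2)/\mathrm E[S_2]^2=O(n^{-2})$. The inequalities of Chebyshev and Markov now give, w.h.p.,
$$S_2\ge2h\quad\text{and}\quad S_3\le n\delta^2,$$
where $h=c\delta/n^4$ for an absolute constant $c>0$.

Let $B=\{y:\nu(y)\ge h\}$. Since $\nu$ has total mass at most 1, we have $\sum_{y\in B}\nu(y)^2\ge h$. By Cauchy–Schwarz, $\nu(B)\ge h^2/S_3=\Omega(n^{-9})$. If $|B|\le K$, take $G=B$. Otherwise take the lexicographically first $K$ points of $B$. Their mass is at least $Kh=\Omega(n^{-12})$, by (1). □

### Storing the Routes

We need a connectivity property of random subsets of the cube, of a kind familiar from fault-tolerant routing (Håstad, Leighton, and Newman 1987).

**Lemma 4.** *There is an absolute constant $D$ with the following property. Let $V$ contain each point independently with probability at least $1/32$. Call a point **rich** if it has at least $D$ neighbors in $V$. Then w.h.p.:*

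1. *any two rich points at distance at most 5 are joined by a path of length at most 11 whose interior lies in $V$;*
2. *any two rich points are joined by such a path of length $O(n)$.*

*Proof.* Let $d=32^8$ and $D=2d+5$. Fix $x,x'$ at distance at most 5. Fix distinct directions $a_1,b_1,\dots,a_d,b_d$ outside the support of $x+x'$. For each $j$, take a shortest path of the form
$$x+e_{a_j},\quad x+e_{a_j}+e_{b_j},\quad\dots,\quad x'+e_{a_j}+e_{b_j},\quad x'+e_{b_j}.$$
These $d$ paths are disjoint and have at most 8 points each. Translating them by each unused unit vector gives at least $d(n-D)$ disjoint paths. The probability that no translate lies in $V$ is at most $e^{-(n-D)}$.

There are $2^nn^{O(1)}$ choices of $x,x'$ and the directions, so w.h.p. every choice has a translate in $V$. If $x$ and $x'$ are rich, we can choose the directions so that all $x+e_{a_j}$ and $x'+e_{b_j}$ lie in $V$. Extending the translate by two edges at each end proves the first claim.

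For a fixed $x$, consider the points $x+e_a+e_b$ with $D<a<b\le n$, each together with its neighbors in directions $1,\dots,D$. These are $\Omega(n^2)$ disjoint sets of constant size. One of them lies in $V$, except with probability $e^{-\Omega(n^2)}$. So w.h.p. every point is within distance 2 of a rich point of $V$. For the second claim, replace each interior point of a shortest path by such a point, and apply the first claim to consecutive points. □

Apply Lemma 4 with $V=R$. Every end is rich, and w.h.p. so is $z$. For each point $u\ne z$ joined to $z$ by a path with interior in $R$, let $p(u)$ be the next point on a shortest such path, chosen using the types alone. Iterating $p$ gives every point of $G$ a *route* to $z$ of length $O(n)$.

*Mark* the pair of levels $(\xi(u),\xi(p(u)))$ whenever $u$ is on one of these routes and neither $u$ nor $p(u)$ is $z$. Call a route *clean* if, for each $u\ne z$ on it and each neighbor $v\ne p(u)$ of $u$, the pair $(\xi(u),\xi(v))$ is unmarked.

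**Lemma 5.** *W.h.p. the points of $G$ with clean routes have $\nu$-mass $\Omega(n^{-12})$.*

*Proof.* Condition on all types. This fixes $\nu$, $G$ and the routes. The levels remain independent and uniform within their types. Let $\rho(u)$ be the reciprocal of the number of levels in the type of $u$. Apart from $z$, a route has one point in $C_r$ and $O(n)$ points in $R$. Hence $\sum_u\rho(u)=O(n/m)$ over these points.

Fix $u$ and $v$ as in the definition of a clean route. We may assume $v\in R$, since otherwise the pair is unmarked. The probability that it equals the pair marked by a route point $u'$ is at most

- $32/m$, if $u'=u$;
- $\rho(u)$, if $p(u')=v$ or $(u',p(u'))=(v,u)$, which covers at most $n+1$ choices of $u'$;
- $32\rho(u)/m$ for each of the remaining $O(Kn)$ choices, since the two required equalities then involve two different pairs of distinct points.

Summing over $u$, $v$ and $u'$, a route fails to be clean with probability
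$$O(n^3/m+Kn^3/m^2)=O(1/n).$$
By Markov's inequality, w.h.p. clean routes carry at least half of $\nu(G)$. □

### Assembling the Chain

Define a table $\theta^1$ on the positive levels as follows, with all unspecified entries equal to 0.

- From $C_j$ with $j<r$, accept $C_0$ and $C_{j+1}$ with probability 1.
- From $C_r$ or $R$, accept marked pairs with probability $1/n$.
- From $W$, accept $W$ with probability $1/2$.

The last rule takes the place of a restart.

**Lemma 6.** *W.h.p. every point has a neighbor in $W$, and there is a time $t_0=n^{O(1)}$ with the following property. Start the free cyclic-scan chain with table $\theta^1$ at any point of $W$ and any scan position. At every time $t\ge t_0$, it occupies each point of $W$ with probability at least $1/(2N)$.*

*Proof.* A point has fewer than $D$ neighbors in $W$ with probability at most $n^{O(1)}(7/16)^n=o(2^{-n})$. So w.h.p. all points are rich for $V=W$, and Lemma 4 applies.

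Let $\pi(x)=x$ for $x\in W$, and otherwise let $\pi(x)$ be a neighbor of $x$ in $W$. For each edge $xx'$ of the cube, join $\pi(x)$ to $\pi(x')$ by a path in $W$ of length at most 11. Each edge within $W$ is used by only $n^{O(1)}$ of these paths, since they must start within bounded distance of it.

We now compare with the full cube, in the manner of Diaconis and Saloff-Coste (1993). The Laplacian of the cube has spectral gap 2. Hence every $f:W\to\mathbb R$ with mean zero satisfies
$$\|f\|^2\le\frac12\sum_{xx'}\big(f(\pi(x))-f(\pi(x'))\big)^2\le n^{O(1)}\sum_{yy'\subseteq W}\big(f(y)-f(y')\big)^2, \tag{3}$$
where both sums are over edges.

A step in direction $i$ is the orthogonal projection $P_i$ that averages across the edges of $W$ in that direction. The last sum in (3) equals $2\sum_i\|f-P_if\|^2$. Put $f_0=f$, $f_i=P_if_{i-1}$, and
$$\Delta=\|f\|^2-\|f_n\|^2=\sum_{i=1}^n\|f_{i-1}-f_i\|^2.$$
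Since $f_i$ is in the range of $P_i$, we have $\|f-P_if\|^2\le\|f-f_i\|^2\le n\Delta$. By (3), $\Delta\ge n^{-O(1)}\|f\|^2$.

Thus each full sweep contracts the Euclidean distance to the uniform distribution on $W$ by a factor $1-n^{-O(1)}$, and no step increases that distance. After $n^{O(1)}$ steps it is at most $1/(2N)$. □

*Proof of Theorem 2.* Let $H=\max\{t_0,6L,n^4\}$ and $\varepsilon=1/H$. We use the table
$$\theta_{a,0}=1,\qquad \theta_{a,b}=\varepsilon+(1-\varepsilon)\theta^1_{a,b}\quad(b\ge1).$$
Equivalently, each step is independently a *kick* with probability $\varepsilon$. A kick accepts the proposal, and all other steps follow $\theta^1$. It suffices to bound the time until the free chain reads $z$.

*Entering $W$.* Any $n$ consecutive proposals are distinct from one another and from the point at which they begin. Under $\theta^0$, from a given point and scan position, they all miss $W$ with probability $(7/16)^n$. W.h.p. this happens for none of the $nN$ starting states.

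In the absence of kicks, a chain in $C_j$ with $j<r$ therefore proposes a point of $W$ or enters $C_r$ within $n$ steps. A chain in $C_r$ or $R$ stays in place until it proposes a neighbor in $W$ with probability at least $(1-1/n)^{n-1}\ge1/e$. Requiring the first kick to occur at that proposal, we see that from any state the chain visits $W$ within $2n$ steps with probability $\Omega(\varepsilon)$. It therefore does so within $2nH$ steps with constant probability.

*Starting a useful run.* Call a point *good* if its run is valid and ends at a point of $G$ with a clean route. Good points lie in $W$, and by Lemma 5 there are $\Omega(Nn^{-12})$ of them.

Between $t_0$ and $t_0+H$ steps after a visit to $W$, there are $\Omega(H/n)$ steps in direction $e_1$. Fix one of them. By Lemma 6, the probability that it is the first kick since the visit, and is made from a good point, is at least
$$(1-\varepsilon)^{2H}\,\varepsilon\cdot\Omega(n^{-12}).$$
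These events are disjoint, so one of them occurs with probability $\Omega(n^{-13})$.

*Reaching the solution.* That kick performs the first step of the good point's run. With constant probability there is no kick in the next $H$ steps. The chain then follows the run to its end in at most $3L\le H/2$ steps. Without kicks it cannot leave the clean route, and it traverses the route in expected time $O(n^3)=o(H)$. So it reads $z$ within these $H$ steps with constant probability.

Altogether, from every state the chain is absorbed within $O(nH)$ steps with probability $\Omega(n^{-13})$. Its expected absorption time is $O(n^{14}H)$, which is at most $n^{O(1)}\sqrt N/m$ by (1). □

## Arbitrary Problems with Added Noise

The construction also applies when noise is added to a structured landscape.

**Corollary 1.** *Let $E_0$ be any nonnegative integer function on $\mathcal X$ with at least one zero, and let $m$ be as in Theorem 2. At every non-solution, add to $E_0$ an independent uniform value from $\{1,\dots,m\}$. W.h.p. there is a table on the resulting energies whose cyclic-scan chain is absorbed in expected time at most $n^{O(1)}2^{n/2}/m$ from every state.*

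*Proof.* The residues modulo $m$ of the new energies at non-solutions are independent and uniform. Use them as $\xi$, draw fresh values at the solutions, and let $z$ be any fixed solution. Apply the table of Theorem 2 to the residues, and always accept energy zero. The resulting chain agrees with the free chain until some solution is read, which happens no later than the first reading of $z$. □

For example, let $E_0$ be $m$ times the number of violated clauses of a satisfiable formula, with $m$ close to $n^4$. The noise then only breaks ties, using $O(\log n)$ bits per assignment. Yet some table solves the formula in $n^{O(1)}2^{n/2}$ expected steps, whatever the clause width.

## Conclusion

We determined, up to polynomial factors, the optimal absorption time of a cyclic-scan acceptance table on a noise landscape with between $n^4$ and $2^{n/2}$ levels, their number a power of two. With polynomially many levels, tuning halves the exponent of exhaustive search, while reversible tuning leaves it unchanged.

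The fast table is built with knowledge of the landscape and its solution, so it does not give a faster way to solve a new instance. It shows that even an exponential improvement on the training instance, obtained with polynomially many parameters, need not reflect any transferable structure.

Our results are asymptotic, with large constants, and do not determine the cause of the gains measured on small $k$-SAT formulas. For random scan we have proved only the lower bounds. Whether a polynomial-size table can gain an exponential factor on noise under random scan remains open.
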